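# Overlapping Hidden Units Make Optimized Regularization Harmful

Claude

*Autonomous unpublished manuscript*

**In linear regression, a sufficiently weak ridge penalty improves on least squares for every true parameter in a given ball. In this letter, we ask whether any regularizer, with its strength fixed or optimized by the network information criterion (NIC), gives the same guarantee for a multilayer perceptron. We show that this is impossible unless the regularizer is unchanged when output weight is moved between two identical hidden units. This excludes every strictly convex regularizer and every differentiable one with a strict local minimum at the origin. For these, any rule that keeps the strength above a positive constant is worse than no regularization for some regular teacher. With $n$ examples, the loss is of order at least $1/n$, the order of the whole estimation error. For smooth regularizers, the same holds for NIC, although it may choose zero strength. For weight decay near two overlapping units, the optimal strength has an explicit limit that depends only on the noise level and two output weights. It can be negative. When it is positive, estimating it by the original NIC turns the gain into a loss.**

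## 1 Introduction

Park, Murata, and Amari (2004) studied learning with a regularization term $(\alpha/n)r(\theta)$ and proposed to choose the strength $\alpha$ by a modification of NIC (Murata, Yoshizawa, & Amari, 1994). Their theory admits a general regularizer $r$. They left open how the singularities of neural networks affect the strength.

This generality suggests a question. For which $r$ is regularization *harmless*, in the sense that it does not increase the generalization error for any teacher? In linear regression with noise variance $\sigma^2$, weight decay is harmless on the ball $|\theta^*|\le B$ whenever $0<\alpha<2\sigma^2/B^2$ (Hoerl & Kennard, 1970; Theobald, 1974). This holds for every design of full rank, so an almost singular Fisher information matrix is not in itself an obstacle.

Later work does not settle the question for perceptrons. Liang, Bach, Bouchard, and Jordan (2009) computed the effect of a smooth regularizer with a fixed or plug-in strength, which is of order $n^{-2}$. Watanabe (2015) analyzed the Bayesian counterpart. Ju, Wahlberg, and Hjalmarsson (2025) obtained the $n^{-2}$ term for tuned estimators in linear models and showed that it can be unfavorable. Dæhlen, Hjort, and Hobæk Haff (2026) derived limit distributions after tuning. All of these assume a nonsingular limiting Hessian.

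Other results suggest that large models should be safe. Shrinkage in three or more dimensions asymptotically dominates maximum likelihood in regular models (Hansen, 2016). Near a vanishing hidden unit, the Bayes generalization error stays below its regular value once the input weight has dimension at least four (Watanabe & Amari, 2003).

In this letter, we show that size gives no protection. Near two overlapping units, the regularizer acts in a single statistical direction, where no Stein effect is available. In section 2, we prove a lower bound of order $1/n$ for arbitrary selection rules. In section 3, we compute the exact asymptotic effect of NIC, and in section 4, we specialize it to weight decay.

We use several earlier ideas. Our coordinates adapt those used for learning dynamics near overlaps (Amari, Park, & Ozeki, 2006; Wei, Zhang, Cousseau, Ozeki, & Amari, 2008). The third-moment parameter and the scale $n^{-1/6}$ are known from finite mixtures (Heinrich & Kahn, 2018). The lower bound uses the admissibility method of Blyth (1951).

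## 2 Theory of Regularization Near a Singularity

**2.1 Regularized Learning.** We consider

$$y=f(x,\theta^*)+\sigma e,\qquad f(x,\theta)=\sum_{j=1}^Hv_j\varphi(w_j\cdot x),\qquad \varphi=\tanh, \tag{2.1}$$

with $H\ge2$ and $\sigma>0$. The input $x\in\mathbb R^k$ has a density $q$ with bounded support, and $e\sim N(0,1)$ is independent of $x$. The parameter has dimension $m=H(k+1)$ and lies in the ball $\Theta=\{|\theta|\le B\}$. We write $f_\theta=f(\cdot,\theta)$, and the norm and inner product of functions are those of $L^2(q)$.

A network is *minimal* if its output weights are nonzero and its input weights are nonzero and distinct up to sign. Its Fisher information matrix is then positive definite (Fukumizu, 1996; see also appendix A).

Throughout, $r$ is continuous and invariant under the symmetries of the network, namely permutations of units and sign changes $(v_j,w_j)\mapsto(-v_j,-w_j)$. For $n$ independent examples, put $d_p(\theta)=\frac12\{y_p-f(x_p,\theta)\}^2$ and choose measurable minimizers

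$$\bar\theta(\alpha)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{p=1}^nd_p(\theta)+\alpha r(\theta)\Big\},\qquad \hat\theta=\bar\theta(0). \tag{2.2}$$

A *rule* is a sequence of statistics $\hat\alpha\ge0$. It changes the expected generalization error by

$$\Delta_n(\theta^*)=\tfrac12E\|f_{\bar\theta(\hat\alpha)}-f_{\theta^*}\|^2-\tfrac12E\|f_{\hat\theta}-f_{\theta^*}\|^2. \tag{2.3}$$

Thus $\Delta_n>0$ means that regularization does harm.

Let $\omega=(v,w,v_3,w_3,\dots,v_H,w_H)$ be a network with $H-1$ units and output $f^\circ(x,\omega)$. Let $\theta^\circ(\omega,z)$ be obtained by splitting its first unit into

$$v_1=\tfrac12v(1-z),\qquad v_2=\tfrac12v(1+z),\qquad w_1=w_2=w. \tag{2.4}$$

We call $r$ *splitting invariant* if $r(\theta^\circ(\omega,z))$ is constant on $-1\le z\le1$ whenever this segment lies in the interior of $\Theta$.

**2.2 Two Overlapping Units.** Fix a sign $s=\pm1$, which will be the sign of $v_1v_2$. For $\gamma^2+4s>0$, put $D=\sqrt{\gamma^2+4s}$ and $z(\gamma)=\gamma/D$. Define $\theta(\varepsilon;\omega,U,\gamma)$ by taking $\theta^\circ(\omega,z(\gamma))$ and separating its first two input weights:

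$$w_1=w+\tfrac12\varepsilon(\gamma+D)U,\qquad w_2=w+\tfrac12\varepsilon(\gamma-D)U. \tag{2.5}$$

With weights $v_1/v$ and $v_2/v$, these two points have mean $w$, second central moment $s\varepsilon^2U^{\otimes2}$, and third central moment $s\gamma\varepsilon^3U^{\otimes3}$.

We call $(\omega,U,\gamma)$ a *base point* if $\omega$ is minimal, $U\ne0$, and $\theta^\circ(\omega,z(\gamma))$ is interior to $\Theta$. An *overlapping sequence* is a sequence of teachers $\theta_n^*=\theta(\varepsilon_n;\omega_n,U_n,\gamma_n)$ such that $(\omega_n,U_n,\gamma_n)$ tends to a base point, $0<\varepsilon_n\to0$, and

$$\tau_n=\frac{\sigma}{\sqrt n\,\varepsilon_n^3} \tag{2.6}$$

is bounded. These teachers are minimal for large $n$. We drop the index from $\varepsilon_n$ and $\tau_n$ and introduce local coordinates $\zeta=(\zeta_\omega,\zeta_U,\zeta_\gamma)\in\mathbb R^m$ by

$$\theta_n(\zeta)=\theta(\varepsilon;\ \omega_n+\varepsilon^3\zeta_\omega,\ U_n+\varepsilon\zeta_U,\ \gamma_n+\zeta_\gamma). \tag{2.7}$$

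A parameter *lies in the chart* if it equals, up to symmetry, some $\theta_n(\zeta)$ with $|\zeta|\le\delta/\varepsilon$. The following lemmas hold along any overlapping sequence, for every sufficiently small $\delta>0$ and all large $n$.

**Lemma 1.** *In the chart,*

$$f(x,\theta_n(\zeta))-f(x,\theta_n^*)=\varepsilon^3F_n(x,\zeta),\qquad F_n(x,\zeta)=\varepsilon^{-1}\Phi_n(x,\varepsilon\zeta).$$

*The function $\Phi_n(x,\xi)$ is smooth on $|\xi|\le\delta$, vanishes at $\xi=0$, and has derivatives of each order bounded uniformly in $n$ and $x$. Moreover, $\nabla\Phi_n(x,0)$ converges uniformly to*

$$\psi(x)=\Big(\nabla_\omega f^\circ,\ \ sv\,\varphi''(w\cdot x)(U\cdot x)x,\ \ \tfrac16sv\,\varphi'''(w\cdot x)(U\cdot x)^3\Big). \tag{2.8}$$

*The matrix $K=E[\psi\psi^\top]$ is positive definite, and $\|F_n(\cdot,\zeta)-F_n(\cdot,\zeta')\|\ge c_0|\zeta-\zeta'|$, where $c_0=\frac12\lambda_{\min}(K)^{1/2}$.*

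**Lemma 2.** *There is $\delta'>0$ such that every $\theta\in\Theta$ with $\|f_\theta-f_{\theta_n^*}\|\le\delta'\varepsilon^2$ lies in the chart.*

Up to an additive constant, the objective in equation 2.2 equals $n\varepsilon^6\{J_n(\zeta)+\tau^2\alpha r_n(\zeta)\}$, where $r_n(\zeta)=r(\theta_n(\zeta))/\sigma^2$ and

$$J_n(\zeta)=\frac1{2n}\sum_pF_n(x_p,\zeta)^2-\frac{\tau}{\sqrt n}\sum_pe_pF_n(x_p,\zeta). \tag{2.9}$$

Put $S=n^{-1/2}\sum_pe_p\nabla F_n(x_p,0)$. This vector has mean zero and covariance $K_n\to K$, and it is asymptotically normal.

**Lemma 3.** *There are random variables $Z_n\ge1$, with moments of every order bounded in $n$, such that*

$$\nabla J_n(0)=-\tau S,\qquad \nabla\nabla J_n(\zeta)=K_n+O(\varepsilon|\zeta|+\varepsilon\tau Z_n) \tag{2.10}$$

*for $|\zeta|\le\delta/\varepsilon$. Fix $M<\infty$. Outside an event of probability $O(n^{-j})$ for every $j$, all minimizers $\bar\theta(\alpha)$ with $0\le\alpha\le M$ lie in the chart, and their coordinates satisfy $|\bar\zeta(\alpha)|\le C\tau Z_n$.*

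The proofs are given in appendixes A to C.

**2.3 Arbitrary Selection Rules.** The lemmas reduce the problem to a gaussian location model with noise level $\tau$. Its metric $K$ does not depend on $\gamma$. The regularizer, in contrast, depends only on $\gamma$ in the limit:

$$r_n(\zeta)\to\rho(\gamma+\zeta_\gamma),\qquad \rho(\gamma)=\sigma^{-2}r\big(\theta^\circ(\omega,z(\gamma))\big), \tag{2.11}$$

locally uniformly. For $s=1$, the bounded segment $-1<z<1$ becomes the whole line $\gamma\in\mathbb R$. A bound on the weights therefore gives no bound on the parameter being shrunk, which is the essential difference from ridge regression.

**Theorem 1.** *Suppose that $r$ is not splitting invariant, and let $\alpha_0>0$. There is $c_1>0$ such that every rule with $\hat\alpha\ge\alpha_0$ satisfies*

$$\liminf_{n\to\infty}\ n\sup_{\theta^*}\Delta_n(\theta^*)\ge c_1, \tag{2.12}$$

*where the supremum is over minimal teachers in the interior of $\Theta$.*

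The proof is given in appendix D. No upper bound on $\hat\alpha$ and no regularity of the rule are assumed. The theorem covers, for example, validation or cross validation over any range of strengths bounded away from zero.

**Corollary 1.** *The conclusion of theorem 1 holds if $r$ is strictly convex, or if $r$ is differentiable and has a strict local minimum at the origin.*

Indeed, a strictly convex function is not constant on a segment. For the second case, suppose that $r$ is splitting invariant, and set all input weights to zero. Changing signs and merging units one at a time shows that $r=g(\sum_j|v_j|)$ for some function $g$, as long as $\sum_j|v_j|<B$. Differentiability in $v_2$ at $(t,0,\dots,0)$ forces $g'(t)=0$ for $0<t<B$. Hence the origin is not a strict local minimum.

## 3 Strength Optimized by NIC

Since NIC may return $\hat\alpha=0$, it needs a separate analysis. In this section, $r$ is infinitely differentiable. At $\bar\theta(\alpha)$, let

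$$\bar d=\frac1n\sum_pd_p,\qquad Q=\frac1n\sum_p\nabla\nabla d_p,\qquad Q_{\rm GN}=\frac1n\sum_p\nabla f(x_p)\nabla f(x_p)^\top,$$

$$\bar G=\frac1n\sum_p\Big(\nabla d_p+\frac\alpha n\nabla r\Big)\Big(\nabla d_p+\frac\alpha n\nabla r\Big)^\top.$$

We treat three criteria, indexed by $\kappa\in\{1,\frac12,0\}$:

$$\begin{aligned}
NIC_1&=\bar d+\tfrac1n\operatorname{tr}\{(Q+\tfrac\alpha n\nabla\nabla r)^{-1}\bar G\},\\
NIC_{1/2}&=\bar d+\tfrac1{2n}\operatorname{tr}\{(Q+\tfrac{2\alpha}n\nabla\nabla r)^{-1}\bar G\},\\
NIC_0&=\bar d+\tfrac1{2n}\operatorname{tr}\{(Q_{\rm GN}+\tfrac{2\alpha}n\nabla\nabla r)^{-1}\bar G\}.
\end{aligned}\tag{3.1}$$

The first is the original NIC with the penalty $\alpha r/n$ removed. The second is the modified NIC of Park et al. (2004), and the third uses their Gauss-Newton approximation of the Hessian. Each is minimized over a fixed interval $[0,M]$ with $M>0$. On samples for which this is undefined, $\hat\alpha\in[0,M]$ is arbitrary.

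Where $\rho'(\gamma)\ne0$, define

$$a_\kappa(\gamma)=\frac{\rho''-(1-\kappa)\rho'z''/z'}{(\rho')^2}. \tag{3.2}$$

Put $A=\min\{M,\max\{0,a_\kappa\}\}$ for $NIC_\kappa$, and $A\equiv\alpha$ for a constant strength $\alpha$.

**Theorem 2.** *Consider an overlapping sequence with $\tau\to0$. Suppose that $\rho'\ne0$ and that $A$ is differentiable at its limiting value $\gamma$. Then $\hat\alpha\to A(\gamma)$ in probability, and*

$$n^2\varepsilon^6\Delta_n(\theta_n^*)\to c\,\sigma^4\big\{\tfrac12Y(\gamma)^2-Y'(\gamma)\big\},\qquad Y=A\rho', \tag{3.3}$$

*where $c=(K^{-1})_{\gamma\gamma}>0$.*

The proof is given in appendix E. For a constant strength, the expression in braces is $\frac12\alpha^2(\rho')^2-\alpha\rho''$, which is minimized at $\alpha=a_1$. Thus the original NIC estimates the best constant, while the modified criteria in general do not. Estimation, however, adds the term $-A'\rho'$, which has the same order as the gain itself. When $0<a_1<M$, the expression for $NIC_1$ becomes

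$$-\Big\{\Big(\frac{\rho''}{\rho'}\Big)'-\frac12\Big(\frac{\rho''}{\rho'}\Big)^2\Big\}, \tag{3.4}$$

the negative of the Schwarzian derivative of $\rho$.

**Corollary 2.** *Let $r$ be smooth and not splitting invariant. Let the strength be a positive constant, or be selected by $NIC_1$ or $NIC_{1/2}$. Then equation 2.12 holds for some $c_1>0$. Moreover, $\liminf_nn^2\Delta_n(\theta^*)>0$ on a nonempty open set of fixed minimal teachers.*

The proof is given in appendix F.

## 4 Application to Weight Decay

For $r=\frac12|\theta|^2$, we have $\rho=v^2z^2/(4\sigma^2)+\text{const}$. Assume $v_1\ne v_2$, that is, $\gamma\ne0$. For either sign $s$,

$$\frac{z'}{z}=\frac{1-z^2}{\gamma},\qquad \frac{z''}{z'}=-\frac{3z^2}{\gamma},\qquad a_\kappa\rho'=\frac{z'}z+\kappa\frac{z''}{z'}=\frac{1-(1+3\kappa)z^2}{\gamma}.$$

Substitution into theorem 2 gives the following result.

**Corollary 3.** *For weight decay,*

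$$a_\kappa=\frac{2\sigma^2\{1-(1+3\kappa)z^2\}}{v^2z^2(1-z^2)}. \tag{4.1}$$

*If $0<a_\kappa<M$ and $\tau\to0$, the strength selected by $NIC_\kappa$ gives*

$$n^2\varepsilon^6\Delta_n\to\frac{3c\sigma^4}{2\gamma^2}\big\{1-(1-\kappa)(1+3\kappa)z^4\big\}. \tag{4.2}$$

Table 1 rewrites the strengths using $z=(v_2-v_1)/(v_1+v_2)$. They do not depend on the input distribution, the input dimension, or the remaining units.

Table 1: Weight Decay Near Two Overlapping Units, When the Limiting Strength Lies in $(0,M)$.

| Rule | Limiting strength divided by $\sigma^2$ | Limit of $n^2\varepsilon^6\Delta_n/(c\sigma^4)$ |
|---|---|---|
| Best constant | $\dfrac{(3v_1-v_2)(3v_2-v_1)}{2v_1v_2(v_1-v_2)^2}$ | $-\dfrac{(1-4z^2)^2}{2\gamma^2}$ |
| $NIC_1$ | Same as the best constant | $\dfrac{3}{2\gamma^2}$ |
| $NIC_{1/2}$ | $\dfrac{14v_1v_2-3v_1^2-3v_2^2}{4v_1v_2(v_1-v_2)^2}$ | $\dfrac{3}{2\gamma^2}\big(1-\tfrac54z^4\big)$ |
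| $NIC_0$ | $\dfrac{2}{(v_1-v_2)^2}$ | $\dfrac{3}{2\gamma^2}(1-z^4)$ |

Suppose first that the two output weights have the same sign, so that $z^2<1$. If one is more than three times the other, then $a_1<0$, and every positive constant strength is harmful. Negative optimal penalties are known in overparameterized linear regression (Kobak, Lomond, & Sanchez, 2020). Here they occur in a correctly specified model of fixed dimension.

For the same signs, $a_\kappa>0$ means $(1+3\kappa)z^2<1$, which makes equation 4.2 positive. All three criteria therefore do harm whenever their limiting choice is interior to the search interval. The original NIC loses more than three times what the best constant gains.

For opposite signs, $z^2>1$ and every $a_\kappa$ is positive. When the limiting choices are interior, the original NIC still does harm, whereas both modified criteria gain.

## 5 Conclusion and Discussion

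We have shown that the classical guarantee for ridge regression has no counterpart in perceptrons for any regularizer that fails to be splitting invariant. A smaller constant strength does not restore it, nor does any rule bounded away from zero, nor the original or modified NIC. We have also determined how an overlap singularity fixes the optimal strength of weight decay.

These results concern particular teachers, and they are compatible with the improvements that Park et al. (2004) observed on benchmark problems. They are proved for global minimizers in three-layer tanh networks with gaussian noise.

We have proved that splitting invariance is necessary, but not that it is sufficient. It holds for $\sum_j|v_j|$, for $\sum_j|v_j||w_j|$, and for functionals of the output such as $\|f_\theta\|^2$. Characterizing the harmless members of this class requires an analysis of the other singularities.

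## Appendix A. Proof of Lemma 1

We first prove an independence property by a standard pole argument (cf. Fukumizu, 1996). If $\bar w_1,\dots,\bar w_J$ are nonzero and distinct up to sign, then the functions

$$x^\beta,\qquad x^\beta\varphi^{(|\beta|)}(\bar w_j\cdot x), \tag{A.1}$$

with $\beta$ ranging over multi-indices and $1\le j\le J$, are linearly independent in $L^2(q)$.

By analyticity, a linear relation extends to all of $\mathbb R^k$. It has the form $P_0(x)+\sum_{j,l}P_{jl}(x)\varphi^{(l)}(\bar w_j\cdot x)=0$, with $P_{jl}$ homogeneous of degree $l$. Suppose that some $P_{jl}$ is nonzero. Choose $x$ at which no nonzero $P_{jl}$ vanishes and the numbers $|\bar w_j\cdot x|$ are positive and distinct. Replace $x$ by $tx$ and continue to complex $t$.

Among the indices $j$ that occur, take the one with the largest $|\bar w_j\cdot x|$, and then its largest $l$. This term has a pole of order $l+1$ at $t=i\pi/(2|\bar w_j\cdot x|)$, which no other term can cancel. Hence all $P_{jl}$ vanish, and then so does $P_0$.

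Now fix a small $t_0>0$ and define

$$\Psi(x;w,U,a,\varepsilon)=\frac1{2\pi i}\oint_{|t|=t_0}\frac{\varphi(w\cdot x+tU\cdot x)}{t(t^2-at-s\varepsilon^2)}\,dt.$$

This function is smooth for $(w,U)$ near the base point and for small $(a,\varepsilon)$, uniformly in $x$. For $a=\varepsilon\gamma$, the poles are $0$ and $\varepsilon(\gamma\pm D)/2$. Their residues give

$$f(x,\theta(\varepsilon;\omega,U,\gamma))=f^\circ(x,\omega)+s\varepsilon^2v\,\Psi(x;w,U,\varepsilon\gamma,\varepsilon). \tag{A.2}$$

With $\xi=\varepsilon\zeta$, the arguments $\omega$, $U$, and $\varepsilon\gamma$ become $\omega_n+\varepsilon^2\xi_\omega$, $U_n+\xi_U$, and $\varepsilon\gamma_n+\xi_\gamma$. Subtracting the value at $\xi=0$ and dividing by $\varepsilon^2$ defines $\Phi_n$ on the whole ball, with bounded derivatives. Since

$$\Psi(x;w,U,a,0)=\tfrac12\varphi''(w\cdot x)(U\cdot x)^2+\tfrac a6\varphi'''(w\cdot x)(U\cdot x)^3+O(a^2),$$

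equation 2.8 follows. The independence of the functions A.1 shows that $K$ is positive definite. The last inequality of the lemma follows from $\nabla F_n=\psi+O(\delta)+o(1)$. ∎

## Appendix B. Proof of Lemma 2

We compare moments through polynomial interpolation, as is done for mixtures (Wu & Yang, 2020). If the lemma fails, then along a subsequence there are convergent $\theta'_n\in\Theta$ outside the chart with $\|f_{\theta'_n}-f_{\theta_n^*}\|=o(\varepsilon^2)$. By equation A.2,

$$f_{\theta'_n}-f^\circ(\cdot,\omega_n)=\varepsilon^2\big\{\tfrac12sv\,\varphi''(w\cdot x)(U\cdot x)^2+o(1)\big\}. \tag{B.1}$$

Associate with a network the odd signed measure $\sum_jv_j(\delta_{w_j}-\delta_{-w_j})$. Let $\nu_n$ be the measure of $\theta'_n$ minus that of $\omega_n$. The left side of equation B.1 is $\frac12\int\varphi(\tilde w\cdot x)\,d\nu_n(\tilde w)$.

The atoms form clusters converging to $0,\pm\bar w_1,\dots,\pm\bar w_J$, where $\bar w_1=w$. Let $\mu_{j\beta}$ be the moments of $\nu_n$ on the cluster at $\bar w_j$, with $\bar w_0=0$. We center them at $\bar w_j$, except that for $j=1$ we center them at the first input weight of $\omega_n$.

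On each cluster, replace $\varphi(\tilde w\cdot x)$ by its tensor-product interpolation polynomial in $\tilde w$. In each coordinate, use $4H$ nodes consisting of the coordinates of the atoms, with repetitions. This leaves the integral unchanged. Divided differences converge to derivatives, so the coefficients converge uniformly in $x$ to $x^\beta\varphi^{(|\beta|)}(\bar w_j\cdot x)/\beta!$.

Opposite clusters contribute equally. At the origin, the moments of even degree vanish, and $\varphi^{(l)}(0)\ne0$ for every odd $l$. Thus the left side of equation B.1 is a finite combination, with coefficients $\mu_{j\beta}$, of functions that converge to a linearly independent family. Comparing coefficients, for $\beta\in\{0,\dots,4H-1\}^k$ we obtain

$$\varepsilon^{-2}\mu_{j\beta}\to\begin{cases}svU^\beta,& j=1,\ |\beta|=2,\\ 0,&\text{otherwise.}\end{cases} \tag{B.2}$$

The zeroth moments show that, after sign changes, the cluster of each unit of $\omega_n$ contains a unit of $\theta'_n$. The first cluster contains at least two. Indeed, with only one, the first moments would make its displacement $o(\varepsilon^2)$, contradicting the second moments.

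By counting, the first cluster has exactly two units of $\theta'_n$, say $(v_1,w_1)$ and $(v_2,w_2)$, and each of the other $H-2$ clusters has exactly one. Merge the pair into a unit with output weight $v'=v_1+v_2$ and input weight $(v_1w_1+v_2w_2)/v'$. By equation B.2, the resulting network satisfies $\omega'=\omega_n+o(\varepsilon^2)$, and

$$\frac{v_1v_2}{v'}(w_1-w_2)^{\otimes2}=\varepsilon^2\{svU^{\otimes2}+o(1)\}.$$

In particular, $v_1v_2$ has sign $s$. Put

$$\tilde z=\frac{v_2-v_1}{v'},\qquad D'=\frac{2}{\sqrt{|1-\tilde z^2|}},\qquad \gamma'=\tilde zD',\qquad U'=\frac{w_1-w_2}{\varepsilon D'}.$$

Then $\theta'_n=\theta(\varepsilon;\omega',U',\gamma')$ up to symmetry, and $U'^{\otimes2}\to U^{\otimes2}$. Exchanging the two units if necessary gives $U'\to U$. The third central moment $sv'\gamma'\varepsilon^3U'^{\otimes3}$ is $o(\varepsilon^2)$ by equation B.2, so $\varepsilon\gamma'\to0$. Hence $\varepsilon\zeta\to0$, and $\theta'_n$ lies in the chart, a contradiction. ∎

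## Appendix C. Proof of Lemma 3

Let $g(x,e,\xi)$ be a polynomial in $e$, $\Phi_n$, and derivatives of $\Phi_n$. By the Sobolev and Marcinkiewicz-Zygmund inequalities,

$$\sup_{|\xi|\le\delta}\Big|n^{-1/2}\sum_p\{g(x_p,e_p,\xi)-Eg\}\Big|$$

has moments of every order bounded in $n$. Let $Z_n$ be one plus the sum of the finitely many such suprema used here and in appendix E. With $\Phi_n$ evaluated at $(x_p,\varepsilon\zeta)$,

$$\nabla\nabla J_n=\frac1n\sum_p\big(\nabla\Phi_n\nabla\Phi_n^\top+\Phi_n\nabla\nabla\Phi_n\big)-\frac{\varepsilon\tau}{\sqrt n}\sum_pe_p\nabla\nabla\Phi_n. \tag{C.1}$$

Since $n^{-1/2}=\varepsilon^3\tau/\sigma$, equation 2.10 follows.

Next, put $T(\theta)=\sum_p\{d_p(\theta)-d_p(\theta_n^*)\}$. Integrating over the noise and using the boundedness of $f$ gives

$$E\,e^{-T(\theta)/(2\sigma^2)}=\Big(E\,e^{-(f_\theta-f_{\theta_n^*})^2/(8\sigma^2)}\Big)^n\le e^{-c'n\|f_\theta-f_{\theta_n^*}\|^2}.$$

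Every minimizer with $\alpha\le M$ satisfies $T\le2M\max_\Theta|r|$. On the event $\max_p|e_p|\le n$, the function $T$ has Lipschitz constant $O(n^2)$. Apply Markov's inequality on a net of $\Theta$ with mesh $n^{-2}$. The probability that some such minimizer has $\|f_\theta-f_{\theta_n^*}\|>\delta'\varepsilon^2$ is then at most

$$Cn^{2m}e^{-c''n\varepsilon^4}+2ne^{-n^2/2}.$$

Since $\tau$ is bounded, $n\varepsilon^4$ is at least a constant times $n^{1/3}$. This probability is therefore $O(n^{-j})$ for every $j$. Outside this event, lemma 2 places all minimizers in the chart.

Also $\varepsilon\tau=O(n^{-1/6})$. After discarding the event $Z_n>n^{1/12}$, equation 2.10 gives $\nabla\nabla J_n\succeq K/2$ on the whole ball, provided that $\delta$ is small. Comparison with $\zeta=0$ yields

$$\tfrac14\lambda_{\min}(K)|\bar\zeta|^2-C\tau Z_n|\bar\zeta|\le J_n(\bar\zeta)\le C\tau^2,$$

which proves the bound on $\bar\zeta$. ∎

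## Appendix D. Proof of Theorem 1

**Choice of teachers.** Take $s=1$ and any $U\ne0$. Minimal networks are dense and $r$ is continuous. We can therefore choose a minimal $\omega$ whose splitting segment is interior to $\Theta$, and $\gamma_1,\gamma_2$ with $\rho(\gamma_1)-\rho(\gamma_2)=3\eta>0$. Choose $\delta_1\in(0,1]$ such that

$$\rho(\gamma)-\rho(\gamma+\gamma_2-\gamma_1)\ge2\eta\qquad\text{for }|\gamma-\gamma_1|\le2\delta_1.$$

Let $\ell=(0,0,\gamma_2-\gamma_1)$, and fix $\tau$ so large that

$$\tau^2\alpha_0\eta\ge\lambda_{\max}(K)(|\ell|+1)^2. \tag{D.1}$$

Define $\varepsilon$ by equation 2.6. For $L\ge1$ and $u\in[-L,L]^m$, consider the teacher

$$\theta_u=\theta(\varepsilon;\ \omega+\varepsilon^3\tau u_\omega,\ U+\varepsilon\tau u_U,\ \gamma_1+\tau u_\gamma).$$

Every convergent sequence of values of $u$ gives an overlapping sequence with the same $\psi$ and $K$. By compactness, the estimates below are thus uniform in $u$ for fixed $L$. We use the chart centered at $\theta_u$.

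By lemma 3, the coordinate $\hat\zeta$ of $\hat\theta$ is bounded in probability, and

$$J_n(\zeta)=-\tau S\cdot\zeta+\tfrac12\zeta^\top K\zeta+o_p(1) \tag{D.2}$$

uniformly on bounded sets. Each bounded set is mapped into the interior of $\Theta$ for large $n$. Hence $\hat\zeta=\tau K^{-1}S+o_p(1)$. The moment bounds of lemma 3 then give

$$\frac{\sqrt n}{\sigma}(f_{\hat\theta}-f_{\theta_u})=\psi^\top K^{-1}S+R,\qquad E_u\|R\|^2\to0. \tag{D.3}$$

**Any displacement has a cost.** Define the statistics

$$h=\frac{\sqrt n}{\sigma}(f_{\bar\theta(\hat\alpha)}-f_{\hat\theta}),\qquad \tilde h=K^{-1}\langle h,\psi\rangle.$$

They are bounded for each $n$, and $|\tilde h|\le C\|h\|$. The score with respect to $u$ is exactly $S$, so $E_u[\tilde h\cdot S]=\operatorname{div}_uE_u\tilde h$. By equation D.3,

$$\frac n{\sigma^2}\Delta_n(\theta_u)=\tfrac12E_u\|h\|^2+\operatorname{div}_uE_u\tilde h+E_u\langle h,R\rangle.$$

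Multiply by $\chi^2$, where $\chi(u)=\prod_i\cos(\pi u_i/2L)$, and integrate the divergence by parts. We have

$$2\chi|\nabla\chi||E_u\tilde h|\le\tfrac18\chi^2E_u\|h\|^2+C|\nabla\chi|^2,\qquad |\langle h,R\rangle|\le\tfrac18\|h\|^2+2\|R\|^2.$$

Since $\int|\nabla\chi|^2du=m\pi^2L^{m-2}/4$, it follows that

$$\frac n{\sigma^2}\int\chi^2\Delta_n(\theta_u)\,du\ge\frac14\int\chi^2E_u\|h\|^2du-CL^{m-2}-o(1), \tag{D.4}$$

where $C$ depends on neither $L$ nor the rule.

**Regularization forces a displacement on a slab.** Let $|u_\gamma|\le1$, and consider the event $|\tau u_\gamma+\hat\zeta_\gamma|\le\delta_1$. By asymptotic normality, its probability is eventually at least some $p_0>0$ that does not depend on $L$.

On this event, suppose that $\bar\theta(\hat\alpha)$ lies in the chart with $|\bar\zeta-\hat\zeta|\le\delta_1$. With probability tending to one, $\theta_n(\bar\zeta+\ell)$ is then in $\Theta$, and $r_n(\bar\zeta+\ell)\le r_n(\bar\zeta)-\eta$. On the other hand, equation D.2 gives

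$$J_n(\bar\zeta+\ell)-J_n(\bar\zeta)\le\tfrac12\lambda_{\max}(K)(|\ell|+1)^2+o_p(1).$$

By equation D.1, this contradicts the optimality of $\bar\zeta$, whatever the value of $\hat\alpha\ge\alpha_0$.

Apart from an event of vanishing probability, two cases remain. If $\bar\theta(\hat\alpha)$ is in the chart with $|\bar\zeta-\hat\zeta|>\delta_1$, lemma 1 gives $\|h\|\ge c_0\delta_1/\tau$. If it is outside the chart, lemmas 2 and 3 give $\|h\|\ge\delta'/(\varepsilon\tau)-CZ_n$, which diverges. Therefore, for large $n$,

$$E_u\|h\|^2\ge p_1:=\tfrac12p_0(c_0\delta_1/\tau)^2\qquad\text{whenever }|u_\gamma|\le1.$$

The integral of $\chi^2$ is at least $L^{m-1}$ over this slab, and it equals $L^m$ over the cube. Equation D.4 yields

$$\liminf_n\ \frac n{\sigma^2}\sup_u\Delta_n(\theta_u)\ge\frac{p_1}{4L}-\frac{C}{L^2}.$$

The right side is positive for large $L$ and does not depend on the rule. ∎

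## Appendix E. Proof of Theorem 2

We work on the event of lemma 3 intersected with $\{Z_n\le\tau^{-1/2}\}$. Its complement has probability $O(\tau^j)$ for every $j$. By lemma 3 and $\varepsilon^{-6}=O(n)$, its contribution to $\varepsilon^{-6}\Delta_n$ is also $O(\tau^j)$.

We write $o_*(\tau^j)$ for a term whose supremum over $\alpha\in[0,M]$, restricted to our event, is $o(\tau^j)$ in every $L^p$ with $p<\infty$. For a constant strength, take $M=\alpha$.

**The regularization path.** All minimizers satisfy $|\bar\zeta|\le C\tau^{1/2}$. On this ball, $\theta_n(\zeta)$ is interior to $\Theta$, the convergence in equation 2.11 holds with all derivatives, and the objective is strictly convex. Thus $\bar\zeta(\alpha)$ is unique and smooth. Put $b=\nabla r_n$ and $\hat\zeta=\bar\zeta(0)$. From $\nabla J_n(\bar\zeta)=-\tau^2\alpha b(\bar\zeta)$ and equation 2.10,

$$\hat\zeta=\tau K_n^{-1}S+o_*(\tau^2),\qquad \frac{d\bar\zeta}{d\alpha}=-\tau^2\{K_n^{-1}b(\hat\zeta)+o_*(\tau)\}. \tag{E.1}$$

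Consequently,

$$\frac d{d\alpha}J_n(\bar\zeta)=\tau^4\{\alpha\,b(\hat\zeta)^\top K_n^{-1}b(\hat\zeta)+o_*(\tau)\}. \tag{E.2}$$

**The criteria in local coordinates.** The Jacobian $P=\partial\theta_n/\partial\zeta$ is invertible because the components of $\nabla F_n$ are linearly independent. Put

$$W_n=\kappa\nabla\nabla r_n+(1-\kappa)\sigma^{-2}P^\top(\nabla\nabla r)P,$$

$$\Gamma=\frac1n\sum_p(e_p-\varepsilon^3F_n/\sigma)^2\,\nabla F_n\nabla F_n^\top.$$

Let $\Lambda=\nabla\nabla J_n$ for $\kappa\ne0$, and $\Lambda=n^{-1}\sum_p\nabla F_n\nabla F_n^\top$ for $\kappa=0$. Let $\lambda=1$ for $\kappa=1$, and $\lambda=\frac12$ otherwise.

At a stationary point, the Hessian of the regularized objective transforms as a tensor. Moreover, the mean of $\nabla d_p$ there is $-\alpha\nabla r/n$. Transforming the matrices in equation 3.1 by $P$ therefore gives the exact identity

$$NIC_\kappa=\text{const}+\varepsilon^6\Big[J_n+\lambda\tau^2\operatorname{tr}\Big\{\Big(\Lambda+\frac{\tau^2\alpha}{\lambda}W_n\Big)^{-1}\Big(\Gamma-\frac{\alpha^2\tau^2}nbb^\top\Big)\Big\}\Big], \tag{E.3}$$

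with all functions evaluated at $\bar\zeta(\alpha)$.

Apart from the last term of equation C.1, both $\Lambda$ and $\Gamma$ are empirical means of smooth functions of $\varepsilon\zeta$ with expectation $K_n$ at zero. That last term and its derivative are $O(\varepsilon\tau Z_n)$. Hence, for $X=\Lambda$ or $\Gamma$,

$$X(\bar\zeta)=K_n+o_*(\tau),\qquad \nabla X(\bar\zeta)=E\nabla X(0)+o_*(\tau),\qquad E\nabla X(0)=O(\varepsilon).$$

Differentiating equation E.3 and using equations E.1 and E.2, we obtain

$$\frac{d}{d\alpha}NIC_\kappa=\varepsilon^6\tau^4\Big\{\alpha\,b(\hat\zeta)^\top K_n^{-1}b(\hat\zeta)-\operatorname{tr}\big(K_n^{-1}W_n(\hat\zeta)\big)-\iota_n+o_*(\tau)\Big\}. \tag{E.4}$$

Here $\iota_n=O(\varepsilon)$ is deterministic and independent of $\alpha$. It collects the derivatives $E\nabla\Lambda(0)$ and $E\nabla\Gamma(0)$ in the direction $K_n^{-1}b(0)$.

**The selected strength.** Define

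$$\tilde a_n(\zeta)=\frac{\operatorname{tr}(K_n^{-1}W_n(\zeta))+\iota_n}{b(\zeta)^\top K_n^{-1}b(\zeta)}.$$

The denominator tends to $c(\rho')^2>0$. In the limit, only the $\gamma$ column of $P$ survives. Since $\theta^\circ$ is affine in $z$, the only surviving entry of $\sigma^{-2}P^\top(\nabla\nabla r)P$ is $\rho''-\rho'z''/z'$. Thus $\tilde a_n(\zeta)\to a_\kappa(\gamma+\zeta_\gamma)$ near zero, with all derivatives.

By equation E.4, the criterion decreases to the left and increases to the right of an interval of length $o_*(\tau)$ around $\tilde a_n(\hat\zeta)$. Every minimizer therefore equals the projection of $\tilde a_n(\hat\zeta)$ onto $[0,M]$, up to $o_*(\tau)$. Differentiability of $A$ means that either $a_\kappa(\gamma)\notin\{0,M\}$ or $a_\kappa'(\gamma)=0$. In both cases,

$$\hat\alpha=\alpha_n+A'(\gamma)\hat\zeta_\gamma+o_*(\tau), \tag{E.5}$$

with deterministic $\alpha_n\to A(\gamma)$. This also holds trivially for a constant strength.

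**The generalization error.** Let $\mathbf 1_\gamma$ be the last coordinate vector. Equations E.1 and E.5 give

$$\bar\zeta(\hat\alpha)-\hat\zeta=-\tau^2K_n^{-1}\{\alpha_nb(0)+Y'(\gamma)\hat\zeta_\gamma\mathbf 1_\gamma\}+o_*(\tau^3).$$

The function $V_n(\zeta)=\frac12\|F_n(\cdot,\zeta)\|^2$ satisfies $\nabla V_n(0)=0$ and $\nabla\nabla V_n=K_n+O(\varepsilon|\zeta|)$. In particular, $\nabla V_n(\hat\zeta)=\tau S+o_*(\tau^2)$. Taylor expansion yields

$$V_n(\bar\zeta(\hat\alpha))-V_n(\hat\zeta)=-\tau^3\alpha_nS^\top K_n^{-1}b(0)-\tau^4Y'\,(K_n^{-1}S)_\gamma^2+\tfrac12\tau^4cY^2+o_*(\tau^4).$$

The first term has mean zero, and restricting it to our event changes its mean by $O(\tau^j)$. Also $E(K_n^{-1}S)_\gamma^2\to c$. Therefore

$$\Delta_n=\varepsilon^6\tau^4\{c(\tfrac12Y^2-Y')+o(1)\}.$$

Since $\varepsilon^6\tau^4=\sigma^4/(n^2\varepsilon^6)$, the theorem follows. ∎

## Appendix F. Proof of Corollary 2

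Take $s=1$, and choose $\omega$ and $U$ as in appendix D. Then $\rho(\gamma)=\rho_0(z(\gamma))$, where $\rho_0$ is smooth and nonconstant on $[-1,1]$. The derivative $z'$ is positive and tends to zero as $|\gamma|\to\infty$. Extend $Y$ by zero where $\rho'=0$. Since $A$ is bounded, $Y$ is continuous and vanishes at $\pm\infty$. It is locally Lipschitz where it is nonzero.

We claim that $Y\not\equiv0$. This is clear for a constant strength. For $\kappa>0$, put $g=\rho_0'(z)(z')^\kappa$, so that

$$a_\kappa(\rho')^2=(z')^{1-\kappa}g'.$$

The function $g$ is not identically zero and vanishes at $\pm\infty$. Hence there is a point with $g\ne0$ and $g'>0$, and $Y\ne0$ there.

It follows that $Y$ has a net decrease over some compact interval on which it does not vanish. Being Lipschitz there, it has a point of differentiability with $Y'<0$. At this point $\rho'\ne0$, the function $A=Y/\rho'$ is differentiable, and the limit in equation 3.3 is positive.

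Theorem 2 applies to every sequence approaching this base point with $\varepsilon\to0$ and $n\varepsilon^6\to\infty$. Arguing by contradiction along a subsequence, we obtain a neighborhood $\mathcal N$ of the base point and constants $c_2,\varepsilon_0,C>0$ such that

$$\Delta_n(\theta(\varepsilon;\omega,U,\gamma))\ge\frac{c_2}{n^2\varepsilon^6}$$

whenever $(\omega,U,\gamma)\in\mathcal N$, $0<\varepsilon\le\varepsilon_0$, and $n\varepsilon^6\ge C$.

Taking $\varepsilon^6=C/n$ proves equation 2.12. For a fixed small $\varepsilon$, the image of $\mathcal N$ contains an open set of minimal teachers, because the parameterization has the smooth inverse given in appendix B. This proves the second assertion. ∎
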